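# How Small Can a Docking Surrogate Be: Four Numbers or One per Rotatable Bond?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Docking scores can be predicted surprisingly well from a short pocket embedding and a few ligand features. We ask how short these two representations can be, for any architecture. Consider ligands with $n$ atoms and $k$ rotatable bonds, pockets with $m\ge n$ atoms, and the idealized Vina score, to be predicted within a small constant error per ligand atom. We prove that $\tilde\Theta((k+1)m/n)$ bits in total are necessary and sufficient. The ligand needs only $\tilde O(k+1)$ of them, whatever its rings and atom types, and this is optimal for $k\le\sqrt n$. In the same range, the largest panel of targets on which ligands can realize every selectivity profile has size $\tilde\Theta(k+1)$. This compressibility depends on how redocking is defined. If self-intersecting poses are forbidden, one rotatable bond already forces $\Omega(n)$ ligand bits.

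## 1 INTRODUCTION

Structure-based drug design (SBDD) relies on docking to rank candidate ligands. Docking is slow, because it optimizes over the position, orientation and torsion angles of each candidate. A popular remedy is to encode the pocket and the ligand separately and to predict the score from the two codes.

Karczewski et al. (2025) took this idea very far. Their scoring model sees a 16-dimensional pocket embedding and four ligand features: the graph diameter and the numbers of nodes, rings and rotatable bonds. A generator guided by this model obtains better docking scores than much larger networks. They also showed that some ligands are indistinguishable to message-passing graph neural networks (GNNs), even next to a protein.

Their theory concerns one family of architectures, whereas their experiments suggest that the docking score itself may be simple. We therefore ask: *how many bits about a ligand, and about a pocket, does a docking score depend on?*

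For the ligand, the answer is governed by one of the four features, the number of rotatable bonds. A rigid ligand can be compressed to polylogarithmically many bits. In a flexible ligand, each pair of rotatable bonds can store a separate bit. A suitable pocket reads that bit, and the outcome changes the score by an amount proportional to the size of the whole ligand.

### 1.1 Contributions of this work

1. **(Topical)** We formulate the size of a docking surrogate as an architecture-independent question.
2. **(Theoretical)** We determine the total size up to logarithmic factors for all $k$, and the size of the ligand code for $k\le\sqrt n$.
3. **(Methodological)** We construct chains of hinges whose reachable poses store independent bits. We also show that random subsets of atoms give matching upper bounds.
4. **(Interpretive)** We determine how many targets a ligand can be programmed for, and show that hard self-avoidance changes the answer exponentially.

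## 2 PRELIMINARIES AND RELATED WORK

**Compressed docking.** Affinity fingerprints describe a ligand by its measured or docked affinities to a few reference proteins (Kauvar et al., 1995; Briem and Kuntz, 1996). Separate learned encoders appear in DrugCLIP (Gao et al., 2023) and in the scalar fields of Jing et al. (2024). The accuracy of these methods is established empirically. We know of no earlier bounds on the code length that redocking requires.

**Limits of embeddings.** Weller et al. (2025) and Jayaram et al. (2026) prove dimension lower bounds for retrieval when the two embeddings are combined by an inner product. We count bits and allow any decoder.

The passage from shattering to a communication bound is classical, as is the merging of two one-way protocols under a product distribution (Kremer et al., 1999; Bar-Yossef et al., 2002). Shattering with a margin is due to Kearns and Schapire (1994). Our upper bounds use the standard combination of sampling and nets. The new ingredients are the geometric constructions.

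**Hinged chains.** Borcea and Streinu (2008) characterize the maximum reach of a chain of hinged bodies. We need to control reach and twist together. Storing bits in the corners of a convex polygon is an old idea from the entropy of convex sets (Dudley, 1974). Fink and Ball (2001) study a related capacity question for protein folding.

**Setting.** A set of atoms in $\mathbb R^3$ is *separated* if all pairwise distances are at least 1. Atoms have types from a finite set.

- A *pocket* $P$ is a separated set of at most $m$ atoms.
- A *ligand* $M$ is a connected graph on a separated set of at most $n$ atoms, with bonds of length at most 2. At most $k$ of its cut-edges are marked *rotatable*. Deleting them leaves at most $k+1$ rigid *fragments*.
- A *pose* is obtained by turning the rotatable bonds through arbitrary angles and then applying a proper rigid motion.

We assume $k<n\le m$ and $n\ge2$. Following Appendix A of Karczewski et al. (2025), the docking score is the least *energy* of a pose:

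$$\mathrm{Vina}(P,M)=\min_{\text{poses}}\ \sum_{x\in M}\sum_{y\in P}\phi_{a(x)a(y)}(|x-y|).\tag{1}$$

Here $a(\cdot)$ is the atom type. Each $\phi_{ab}$ is Lipschitz and vanishes on $[R,\infty)$, where $R\ge1$. Equation (1) has no intramolecular term, so fragments may overlap. We write $\mathrm{Vina}^{\rm sep}$ for the minimum over separated poses only.

The inner sum is the *field* of $P$ at $x$. By a packing argument, there is a constant $B\ge 1$ such that the field of any separated set is $B$-Lipschitz and the absolute values of its terms sum to at most $B$.

Our lower bounds assume that, for some types $a,b$, a straight row of pocket atoms attracts somewhere:

$$-\mu:=\min_{x\in\mathbb R^3}\sum_{t\in\mathbb Z}\phi_{ab}(|x-t\mathbf e_x|)<0.\tag{2}$$

This holds for any potential with an attractive tail, meaning $\phi_{ab}(r_0)<0$ and $\phi_{ab}\le0$ on $[r_0,\infty)$ for some $r_0$. Constants may depend on $\phi$, and tildes hide powers of $\log m$.

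**Definition 2.1.** A *scoring model* predicts $g(h_P(P),h_M(M))$, where $h_P$ outputs $b_P$ bits, $h_M$ outputs $b_M$ bits, and all three functions are arbitrary. Let $P$ and $M$ be drawn independently from finitely supported distributions. The model is *$(\varepsilon,\delta)$-accurate* if its error exceeds $\varepsilon n$ with probability at most $\delta$.

The model may depend on the two distributions, as a trained model does. The tolerance $\varepsilon$ is on the scale of ligand efficiency, the score per atom.

## 3 REPRESENTATION LIMITS OF SCORING MODELS

Ligands $M_\xi$, $\xi\in\{0,1\}^N$, *shatter* pockets $P_1,\dots,P_N$ *with margin* $\gamma$ if there is a threshold $\theta$ such that

$$\mathrm{Vina}(P_j,M_\xi)\le\theta\ \text{ if }\xi_j=1,\qquad \mathrm{Vina}(P_j,M_\xi)\ge\theta+\gamma n\ \text{ if }\xi_j=0.$$

In other words, every division of the panel into targets and off-targets is realized by some ligand. Shattering of ligands by pockets is defined symmetrically.

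**Lemma 3.1.** *Suppose that $N$ pockets are shattered with margin $\gamma$, and let $\varepsilon<\gamma/2$. Under the uniform distributions on these pockets and ligands, every $(\varepsilon,1/10)$-accurate model has $b_M\ge N/2$. The symmetric statement holds for $b_P$.*

In the next three results, $C$ and $\gamma$ are positive constants that depend only on $\phi$.

**Theorem 3.2.** *If $n\ge CN^2\sqrt{\ln(eN)}$, then ligands with at most $n$ atoms and $2N+1$ rotatable bonds shatter $N$ pockets of at most $n$ atoms with margin $\gamma$. The ligands use one atom type, and they agree in diameter and in the numbers of nodes, rings and rotatable bonds. The same instances work for $\mathrm{Vina}^{\rm sep}$.*

Each ligand consists of two large rigid handles joined by an arm. A pocket rewards the handles for taking one prescribed relative position, and so it tests whether the arm can reach that position.

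Link $i$ of the arm is a screw of length $\ell_i$ and twist $\tau$. When the links are aligned, each pointing forwards or backwards, the total length and twist are $\sum_i\pm(\ell_i,\tau)$. The convex hull of these points is a polygon. Making two equal links slightly unequal adds a corner and moves no other corner, which stores one bit. The main difficulty is to show that the arm cannot reach a missing corner by bending out of line.

Pocket codes must be longer, because the pocket encoder does not know which site the ligand will use.

**Proposition 3.3.** *If $C\log m\le n\le m$, then pockets shatter $\Omega(\min\{(k+1)m/n,\ m/\log m\})$ ligands with margin $\gamma$.*

Once clashes are forbidden, a single bond can store many bits.

**Proposition 3.4.** *Let $n\ge C$. Under $\mathrm{Vina}^{\rm sep}$, ligands with one rotatable bond shatter $\Omega(n)$ pockets of at most $n$ atoms with margin $\gamma$.*

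The proofs are in Appendix A. We now turn to upper bounds.

## 4 SMALL SCORING MODELS

Let $0<\varepsilon,\delta\le1/2$ and $L=\log(m/(\varepsilon\delta))$.

### 4.1 Compressing one side

To encode a ligand, we keep its rotatable bonds and a random sample of its atoms. To encode a pocket, we keep a random sample of its atoms. In both cases the decoder redocks with the sample.

**Lemma 4.1.** *There are randomized codes with the following guarantees for every fixed pair $P,M$.*

1. *From $P$ and an $O((k+1)L^2/\varepsilon^2)$-bit code of $M$, one can compute $\mathrm{Vina}(P,M)$ within $\varepsilon n$ with probability at least $1-\delta$.*
2. *The same is possible from $M$ and an $O((k+1)mL^2/(\varepsilon^2n))$-bit code of $P$.*

### 4.2 Compressing both sides

The two samples need not contain any interacting pair of atoms, so we cannot dock one into the other. Instead, we treat each code as the name of a cluster and dock cluster representatives.

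**Theorem 4.2.** *For every pair of distributions there is an $(\varepsilon,\delta)$-accurate scoring model with*

$$b_M=O\!\left(\frac{(k+1)L^2}{\varepsilon^2}\right),\qquad b_P=O\!\left(\frac mn\cdot\frac{(k+1)L^2}{\varepsilon^2}\right).$$

Neither bound depends on the number of ligands or pockets in the supports. The proofs are in Appendix B.

## 5 RESULTS

### 5.1 Optimal code lengths

**Theorem 5.1.** *Assume (2), and fix a sufficiently small $\varepsilon>0$ and $0<\delta\le1/10$. For $C\log m\le n\le m$, the code lengths required in the worst case over distributions are those in Table 1. In each row, one model attains all the upper bounds.*

**Table 1: Rotatable bonds control the size of a docking surrogate.**

| Score | Rotatable bonds | Ligand bits | Pocket bits | Total |
|---|---|---|---|---|
| $\mathrm{Vina}$ | $k\le\sqrt n$ | $\tilde\Theta(k+1)$ | $\tilde\Theta((k+1)m/n)$ | $\tilde\Theta((k+1)m/n)$ |
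| $\mathrm{Vina}$ | $k>\sqrt n$ | $\tilde\Omega(\sqrt n)$, $\tilde O(k)$ | $\tilde\Theta(km/n)$ | $\tilde\Theta(km/n)$ |
| $\mathrm{Vina}^{\rm sep}$ | $k=1$ | $\tilde\Theta(n)$ | $\tilde\Theta(m/n)$ | $\tilde\Theta(n+m/n)$ |

The factor $m/n$ is the price of computing the pocket embedding once for all ligands. By Lemma 4.1(1), a model that rereads the pocket for each ligand needs only the $\tilde O(k+1)$ ligand bits.

### 5.2 Selectivity

**Corollary 5.2.** *In the setting of Theorem 5.1, fix a sufficiently small margin. No panel of more than $O((k+1)\log^2m)$ pockets is shattered under $\mathrm{Vina}$. For $k\le\sqrt n$, the largest shattered panel has size $\tilde\Theta(k+1)$.*

Thus every larger panel has a selectivity profile that no generator can deliver at this margin with $k$ rotatable bonds. Both results are proved in Appendix C.

## 6 CONCLUSION AND BROADER IMPACT

At the resolution of ligand efficiency, the score (1) depends on few bits of a ligand with few rotatable bonds. This gives theoretical support to small surrogates such as that of Karczewski et al. (2025). However, no fixed number of features of logarithmic precision suffices as flexibility grows, whichever network computes them.

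The guarantee also fails under hard self-avoidance. Success of a small model on a docking benchmark may therefore reflect the scoring function as much as the binding process.

## 7 LIMITATIONS

**Idealized score.** We analyze (1). The Vina software also has an intramolecular term, a flexibility penalty, a sharp cutoff and an inexact optimizer.

**Worst-case instances.** The bounds are asymptotic and the constants are large. The hard instances are geometric graphs and are not meant to be synthesizable.

**Overlapping poses.** For $k\ge2$, Proposition 3.3 uses the overlaps that (1) permits. Theorem 3.2 does not.

**Very flexible ligands.** For $k>\sqrt n$ we determine the total length, but the length of the ligand code alone remains open.

**Computation.** We bound the length of the codes, and not the cost of learning or evaluating the decoder.

## A REPRESENTATION LIMITS OF SCORING MODELS

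**Proof of Lemma 3.1.** Comparing the prediction for $P_j$ with $\theta+\gamma n/2$ recovers $\xi_j$ from $h_M(M_\xi)$ with some error probability $\delta_j$. The mean of the $\delta_j$ is at most $1/10$. Independence of the bits, Fano's inequality and concavity of the binary entropy $H$ give

$$b_M\ge\sum_jI(\xi_j;h_M(M_\xi))\ge N\,(1-H(1/10))>N/2.$$

The symmetric statement has the same proof. ∎

### A.1 Holding a ligand in place

All ligand atoms below have type $a$ and all pocket atoms have type $b$, as in (2). We write $\mathrm{Rot}(e,\psi)$ for the rotation about $e$ through the angle $\psi$.

A *rod* is a path of ligand atoms $o+tv$, $t=1,\dots,\ell$, with $|v|=1$. By (2), there is an offset $\omega$ with $|\omega|\le R$ such that the infinite row $o+\omega+\mathbb Zv$ has field $-\mu$ at these atoms. The *groove* of the rod consists of the pocket atoms $o+\omega+tv$ with $T\le t\le\ell-T$, where $T=\lceil10R\rceil$.

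Our pockets are unions of grooves that are more than $2R$ apart, so each point feels at most one groove. A point within $R$ of both a groove atom and a missing site of its row is, by convexity, within $R$ of an end atom of the groove. This gives two facts.

- **(G1)** The field is at least $-\mu$, except within distance $R$ of the end atoms.
- **(G2)** The field equals $-\mu$ at all but $O(1)$ atoms of each defining rod.

Let $d(\psi)=(\cos\psi,0,\sin\psi)$. A *handle* is a vertex atom with two rods, its *legs*, of $\Lambda$ and $2\Lambda$ atoms. The legs of the *lower* handle have directions $d(200^\circ)$ and $d(260^\circ)$. Those of the *upper* handle have directions $d(40^\circ)$ and $d(130^\circ)$. Both handles are separated, since their legs form angles of at least $60^\circ$.

A *target* $(q^*,Q^*)$ places the lower handle with its vertex at the origin. It rotates the upper handle by $Q^*$ and puts its vertex at $q^*$. We require $|q^*|\le\Lambda$, $q^*_z\ge1$, and a rotation angle of at most $1/20$. The pocket of the target consists of the grooves of its four legs. They are more than $2R$ apart by the choice of $T$.

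**Lemma A.1.** *Let $\eta=\mu/(50B)$. There is a constant $C_0$ such that the following holds for large $\Lambda$. Dock into the pocket of a target any ligand made of the two rigid handles and at most $\eta\Lambda$ further atoms.*

1. *A pose that puts both handles on the target has energy at most $-6\mu\Lambda+\mu\Lambda/40$.*
2. *Suppose that a pose has energy below $-6\mu\Lambda+3\mu\Lambda/40$. Move it rigidly so that the lower handle is on the target. Then the vertex $q$ and rotation $Q$ of the upper handle satisfy $|q-q^*|\le C_0$ and $\|Q-Q^*\|\le C_0/\Lambda$.*

*Proof.* The further atoms contribute at most $\mu\Lambda/50$ in absolute value, so (G2) gives part 1.

For part 2, call a leg atom *idle* if it is at distance at least $R$ from the pocket. Only $O(1)$ leg atoms are within $R$ of end atoms. If $\Lambda/10$ leg atoms were idle, (G1) would bound the energy below by $-6\mu\Lambda+\mu\Lambda/10-\mu\Lambda/50-O(1)$, contrary to the hypothesis. So fewer than $\Lambda/10$ are idle.

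Each leg therefore has at least $\Lambda/5$ atoms within $2R$ of the line of a single target leg. Two of these atoms are at least $\Lambda/5-1$ apart. Hence the whole leg, including its vertex, is within $O(1)$ of that line and makes an angle $O(1/\Lambda)$ with it.

The lower target lines meet at $60^\circ$ and the upper ones at $90^\circ$. The four other angles between target lines are within $3^\circ$ of $20^\circ$, $40^\circ$, $50^\circ$ and $70^\circ$. Thus each handle follows its own pair of lines, and its vertex is within $O(1)$ of their intersection.

A leg makes an angle of at least $10^\circ$ with each of the other three lines, so only $O(1)$ of its atoms feel their grooves. A leg pointing the wrong way, or a long leg following the short groove, would thus have $\Lambda-O(1)$ idle atoms. Both cases are excluded. Two independent directions determine a rotation, so each handle is within $O(1/\Lambda)$ of its target orientation.

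The final rigid motion rotates by $O(1/\Lambda)$ and moves the upper vertex by $O(1)$, because $|q^*|\le\Lambda$. ∎

We apply the lemma with $\Lambda=\lfloor n/7\rfloor$. Since $\mu\le B$, the ligand and the pocket have at most $n$ atoms each. The two energy thresholds differ by $\mu\Lambda/20=\Omega(n)$.

### A.2 Proof of Theorem 3.2

**The arm.** Fix an integer $\sigma>4C_0$ and put

$$K=2N,\qquad\lambda=\ln(eN),\qquad\Theta=\frac1{20\sqrt\lambda},\qquad\tau=\frac\Theta K.$$

For $\xi\in\{0,1\}^N$, the link lengths are

$$\ell_{2j-1}=\sigma(4j-\xi_j),\qquad\ell_{2j}=\sigma(4j+\xi_j).$$

Start from $p_0=0$ and $u_0=\mathbf e_z$. Given unit vectors $e_i\perp u_{i-1}$, define

$$p_i=p_{i-1}+\ell_ie_i,\qquad u_i=\mathrm{Rot}(e_i,\tau)u_{i-1}\qquad(1\le i\le K).$$

Link $i$ is the rigid helical path with atoms

$$p_{i-1}+te_i+i\,\mathrm{Rot}(e_i,\tau t/\ell_i)\,u_{i-1},\qquad t=0,\dots,\ell_i.$$

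The lower handle has vertex $p_0$. The upper handle has vertex $q=p_K+(K+1)u_K$ and a rotation $Q$ with $Q\mathbf e_z=u_K$. For $0\le i\le K$, a rotatable bond joins $p_i+iu_i$ to $p_i+(i+1)u_i$. These bonds connect the lower handle, the links and the upper handle in order. With the lower handle fixed, the poses are exactly the choices of $e_1,\dots,e_K$ and $Q$.

A pose is *straight* if $e_i=\kappa_i\mathbf e_x$ with $\kappa_i=\pm1$, and $Q=\mathrm{Rot}(\mathbf e_x,\tau\sum_i\kappa_i)$. Straight poses are separated, for the following reasons.

- Link $i$ lies on the cylinder of radius $i$ about the $x$-axis, and its atoms have distinct integer $x$-coordinates.
- The lower vertex is on this axis, and the upper handle is at distance at least $K+1$ from it.
- The lower legs have $z<-0.3$, whereas the links and the upper handle have $z>0.9$.

Define $M_\xi$ by the straight pose with all $\kappa_i=1$. Its bonds have length at most $\sqrt{1+\Theta^2}<2$. Since $\sum_i\ell_i$ does not depend on $\xi$, all $M_\xi$ have the same underlying tree. They all have $K+1$ rotatable bonds, so the four features agree.

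The links contain at most $10\sigma N^2$ atoms. For large $C$, the hypothesis on $n$ gives

$$10\sigma N^2\le\eta\Lambda,\qquad 4\sigma N/\tau=160\,\sigma N^2\sqrt\lambda\le\Lambda.\tag{3}$$

**The pockets.** Fix $j$, and consider the straight pose with $\kappa_i=-1$ for $i\le2j-1$ and $\kappa_i=1$ for $i\ge2j$. If $\xi_j=1$, it has $p_K=X_j\mathbf e_x$ and $Q=\mathrm{Rot}(\mathbf e_x,\alpha_j)$, where

$$X_j=2\sigma+8\sigma\sum_{j'\ne j}j'\operatorname{sgn}(j'-j),\qquad\alpha_j=2\tau\sum_{j'\ne j}\operatorname{sgn}(j'-j).$$

These values do not depend on the other bits. They define a target, which is admissible by (3) and $|\alpha_j|\le\Theta$. Let $P_j$ be its pocket. Whenever $\xi_j=1$, Lemma A.1(1) applies, with a separated pose.

**A separating functional.** For a unit vector $u$ near $\mathbf e_z$, let $\alpha(u)$ be its longitude about the $x$-axis, so that $\alpha(\mathrm{Rot}(\mathbf e_x,\psi)\mathbf e_z)=\psi$. Put

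$$w=4\sigma j,\qquad F=\langle p_K,\mathbf e_x\rangle-\frac w\tau\,\alpha(u_K),\qquad D=8\sigma\sum_{j'}|j'-j|.$$

At the target, $F=D+2\sigma$.

**Claim.** *If $\xi_j=0$, then $F\le D+\sigma$ in every pose with the lower handle fixed.*

*Proof.* Let $c_i=\langle e_i,\mathbf e_x\rangle$, $s_i=\sqrt{1-c_i^2}$ and $S=\sum_is_i$. Join $u_{i-1}$ to $u_i$ by running $\dot u=e_i\times u$ for time $\tau$. The whole curve has length $\Theta$, so it stays near $\mathbf e_z$.

Write $\zeta=\langle u,\mathbf e_x\rangle$. On the $i$th arc $u\perp e_i$, so $u\times\dot u=e_i$ and

$$|\dot\zeta|\le|e_i\times\mathbf e_x|=s_i,\qquad\dot\alpha=\frac{\langle u\times\dot u,\mathbf e_x\rangle}{1-\zeta^2}=\frac{c_i}{1-\zeta^2}.$$

Hence $|\zeta|\le\tau S\le\Theta$ throughout, and $|\alpha(u_K)-\tau\sum_ic_i|\le2K\tau^3S^2$. Since $w\le2\sigma K$,

$$F\le\sum_i(\ell_i-w)c_i+4\sigma\Theta^2S^2.\tag{4}$$

Let $d_i=|\ell_i-w|$ and $Z=\sum_id_is_i^2$. The two links of pair $j$ have $d_i=0$. Each link of a pair $j'\ne j$ has $d_i\ge3\sigma|j'-j|$, and the two values sum to $8\sigma|j'-j|$. Therefore

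$$\sum_id_i=D,\qquad\sum_{i:\,d_i>0}\frac1{d_i}\le\frac{4\lambda}{3\sigma}.$$

As $|c_i|\le1-s_i^2/2$, the first term of (4) is at most $D-Z/2$. The Cauchy–Schwarz inequality gives $S\le2+\sqrt{4\lambda Z/(3\sigma)}$. So the second term is at most

$$32\sigma\Theta^2+\tfrac{32}3\lambda\Theta^2Z\le\sigma+Z/2.$$

Adding the two bounds proves the claim. ∎

**Conclusion.** Suppose that $\xi_j=0$ and some pose has energy below $-6\mu\Lambda+3\mu\Lambda/40$. After the rigid motion of Lemma A.1(2), $u_K$ is within $C_0/\Lambda$ of its target value. Since $K+1\le\Lambda$, the point $p_K=q-(K+1)u_K$ is within $2C_0$ of its target value.

The function $\alpha$ is 2-Lipschitz within angle $1/20$ of $\mathbf e_z$, and $w/\tau\le\Lambda$ by (3). Thus

$$F\ge D+2\sigma-4C_0>D+\sigma,$$

which contradicts the claim. So the $M_\xi$ shatter the $P_j$ with constant margin, under both scores. ∎

### A.3 Proof of Proposition 3.3

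Let $\Lambda_0$ and then $C_1$ be large constants, and take $C\ge C_1$. Put

$$r=\min\Big\{\lfloor k/2\rfloor+1,\ \Big\lfloor\frac n{C_1\log m}\Big\rfloor\Big\},\qquad\nu=\Big\lfloor\frac n{2r\Lambda_0}\Big\rfloor,\qquad\ell=\nu\Lambda_0,\qquad N=\lfloor m/\ell\rfloor.$$

Then $n/4\le r\ell\le n/2$ and $N\ge\max\{2,rm/n\}$.

**Keys and locks.** Let $\beta=\mu/(4B)$, and fix $\lceil28/\beta\rceil$ directions in the $xz$-plane within $30^\circ$ of $\mathbf e_x$. A *key* is a rigid path made of an atom at the origin followed by $\nu$ rods of $\Lambda_0$ atoms, each in one of these directions. Its *lock* is the union of their grooves. Keys are separated, and the grooves are more than $2R$ apart, because each bond advances at least $\cos30^\circ$ along $\mathbf e_x$.

We claim that there are $N$ keys such that no rigid motion puts more than $\beta\ell$ rod atoms of one key within $R$ of the lock of another.

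Choose all directions independently and uniformly. Condition on one key, and let $\Gamma$ be its polygonal line. Points within $R$ of its lock are within $2R$ of $\Gamma$. The rigid motions that bring the origin within $\ell+2R$ of $\Gamma$ have a net of size $m^{O(1)}$ that is accurate to distance 1 on the ball of radius $\ell$.

Fix a motion in the net, apply it to a second key, and reveal that key's rods in order. Call a rod *bad* if more than $\beta\Lambda_0/2$ of its atoms are within $2R+1$ of $\Gamma$.

The ball of radius $2\Lambda_0$ about the start of a rod meets at most seven segments of $\Gamma$, as projection to the $x$-axis shows. A bad rod therefore has more than $\beta\Lambda_0/14$ atoms near one of these segments, and so makes an angle $O(1/\Lambda_0)$ with it. For large $\Lambda_0$, each segment allows at most one of our directions. Hence each rod is bad with conditional probability at most $\beta/4$.

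By the Azuma–Hoeffding inequality, more than $\beta\nu/2$ rods are bad with probability at most $e^{-\beta^2\nu/8}$. Otherwise, at most $\beta\ell$ rod atoms are within $2R+1$ of $\Gamma$. For large $C_1$, a union bound over the net and the pairs of keys proves the claim.

**Ligands and pockets.** The ligand $M_j$ has $r$ copies of key $j$, translated by consecutive multiples of $2\mathbf e_y$. The starting atoms $o$ and $o+2\mathbf e_y$ of consecutive copies are joined by the path

$$o,\quad o+\mathbf e_z,\quad o+\mathbf e_z+\mathbf e_y,\quad o+\mathbf e_y,\quad o+2\mathbf e_y,$$

whose two vertical bonds are rotatable. This ligand is separated. It has at most $r(\ell+4)\le n$ atoms and $2(r-1)\le k$ rotatable bonds. Half-turns about the two bonds compose to translation by $-2\mathbf e_y$, so some pose superimposes all the copies.

The pocket $P_\xi$ consists of the locks $j$ with $\xi_j=1$, placed more than $2n+2R$ apart. It has at most $m$ atoms, and any pose feels at most one lock.

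If $\xi_j=1$, then (G2) gives

$$\mathrm{Vina}(P_\xi,M_j)\le-\mu r\ell+O(r\nu)\le-\tfrac34\mu r\ell.$$

If $\xi_j=0$, then the claim gives

$$\mathrm{Vina}(P_\xi,M_j)\ge-B(\beta r\ell+4r)\ge-\tfrac12\mu r\ell.$$

The last inequality in each line holds for large $\Lambda_0$. The gap is at least $\mu n/16$. ∎

### A.4 Proof of Proposition 3.4

Put

$$\rho=\Big\lfloor\Lambda\min\Big\{\frac\eta3,\frac1{2C_0}\Big\}\Big\rfloor,\qquad N=\lfloor\rho/40\rfloor,\qquad Q_j=\mathrm{Rot}(\mathbf e_z,2j/\rho).$$

The ligand $M_\xi$ has two fragments.

- The first contains the lower handle at the origin and the rod $t\mathbf e_y$, $1\le t\le\rho$. The rod continues along the path $\rho Q_j\mathbf e_y$, $1\le j\le N$. For every $j$ with $\xi_j=0$, a *tooth* $\rho Q_j\mathbf e_y+\mathbf e_z$ is bonded to this path.
- The second contains the upper handle with vertex $\mathbf e_z$ and the *pointer* $\mathbf e_z+t\mathbf e_y$, $1\le t\le\rho$.

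A rotatable bond joins the two vertices. All bonds have length at most 2, and at most $3\rho\le\eta\Lambda$ atoms lie outside the handles. Let $P_j$ be the pocket of the target $(\mathbf e_z,Q_j)$.

Each fragment is separated. Turn the bond through $2j/\rho$, where $0\le j\le N$. The second fragment lies in $z\ge1$ and the first, apart from its teeth, in $z\le0$. The teeth are far from the plane of the upper handle, and at distance at least 1 from all pointer atoms other than the tip. The tip occupies the site of tooth $j$ and is at distance at least 1 from the other teeth. So this pose is separated exactly when there is no tooth $j$. In particular, the initial pose $j=0$ is separated.

If $\xi_j=1$, Lemma A.1(1) applies to a separated pose. If $\xi_j=0$, every pose below the threshold of Lemma A.1(2) puts the tip within $\rho C_0/\Lambda\le1/2$ of tooth $j$, and is therefore not separated. ∎

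## B SMALL SCORING MODELS

### B.1 Proof of Lemma 4.1

**Ligand code.** Let $M$ have $n'\le n$ atoms, and choose a root atom. Draw $s$ atoms independently and uniformly. Estimate the energy of a pose by $n'/s$ times the sum of the fields at the sampled atoms.

Both the energy and its estimate vanish unless the root is within $2n+R$ of $P$. A pose is given by the root position, a rotation and at most $k$ angles. Changing each parameter by $\Delta$ moves each atom by $O((k+1)n\Delta)$. The relevant poses thus have a net of size $e^{O((k+1)L)}$ that matches every atom within $\varepsilon/(8B)$.

At a net pose, Hoeffding's inequality bounds the probability of an error above $\varepsilon n/4$ by $2e^{-s\varepsilon^2/(32B^2)}$. Take $s=O((k+1)L/\varepsilon^2)$ and apply a union bound. By the Lipschitz property, with probability at least $1-\delta$ the error is at most $\varepsilon n/2$ at all poses simultaneously.

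The code records $n'$, the tree of fragments, the endpoints of the rotatable bonds, and the type, fragment and position of each sampled atom. Coordinates are taken relative to the root and rounded to precision $\Delta$.

In a pose, an atom is moved by at most $k$ rotations about recorded bonds, followed by a rigid motion. Bonds have length at least 1, so rounding changes each rotation by $O(n\Delta)$ on the ball of radius $2n$. All these maps are isometries, so the errors add up to $O((k+1)n\Delta)$. Taking $\Delta$ to be a small multiple of $\varepsilon/n^2$ changes every estimate by at most $\varepsilon n/2$.

The decoder returns the minimum of the estimate over poses. The code has $O((s+k)L)$ bits.

**Pocket code.** An empty slab wider than $2n+2R$ can be narrowed to that width without changing any score, since no pose feels both sides. We may therefore assume that $P$ has diameter $O(mn)$.

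Keep each pocket atom independently with probability

$$p=\min\Big\{1,\ \frac{C_2(k+1)L}{\varepsilon^2n}\Big\},$$

and give it weight $1/p$. Here $C_2$ is a large constant, so $p\ge1/n$. If $p=1$ there is no sampling error, so suppose $p<1$.

For a placed fragment with $n_F$ atoms, the energy is $\sum_{y\in P}v_y$ with $|v_y|\le B$ and $\sum_y|v_y|\le Bn_F$. Its estimate has variance at most $B^2n_F/p$, and its terms are bounded by $B/p$.

For each fragment, take a net of the placements that feel $P$, with accuracy $\varepsilon/(16Bn)$ and size $e^{O(L)}$. By Bernstein's inequality, with probability at least $1-\delta/2$ the error is $O(\sqrt{n_FL/p}+L/p)$ on all these nets. Passing to an arbitrary placement adds at most $\varepsilon n_F/8$.

Summing over the fragments with the Cauchy–Schwarz inequality bounds the error at every pose by

$$O\Big(\sqrt{(k+1)nL/p}+(k+1)L/p\Big)+\varepsilon n/8\le\varepsilon n/2.$$

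By the Chernoff bound, at most $2pm$ atoms are kept, except with probability $e^{-pm/3}\le\delta/2$. In the exceptional case the encoder outputs an arbitrary string.

For any $p$, rounding the kept atoms to a small multiple of $\varepsilon/n$ adds an error of at most $\varepsilon n/2$. The code has $O(pmL)$ bits, and the decoder again minimizes the estimate. ∎

### B.2 Proof of Theorem 4.2

Apply Lemma 4.1 with $\varepsilon/4$ and $\delta/4$, and fix the randomness by averaging. This gives deterministic codes $h_M,h_P$ and decoders $g_1,g_2$. Each of $g_1(P,h_M(M))$ and $g_2(h_P(P),M)$ has error above $\varepsilon n/4$ with probability at most $\delta/4$.

For each code value, independently draw a representative from the distribution conditioned on that value. Let $M'$ represent $h_M(M)$ and let $P'$ represent $h_P(P)$. Each of the pairs $(P,M)$, $(P,M')$ and $(P',M')$ has the original product distribution. With probability at least $1-\delta$, consecutive terms in the list

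$$\mathrm{Vina}(P,M),\quad g_1(P,h_M(M)),\quad\mathrm{Vina}(P,M'),\quad g_2(h_P(P),M'),\quad\mathrm{Vina}(P',M')$$

therefore differ by at most $\varepsilon n/4$. Some fixed choice of representatives achieves this probability. For that choice, the last term is a function of the two codes, and we take it as $g$. ∎

## C OPTIMAL CODE LENGTHS AND SELECTIVITY

**Proof of Theorem 5.1.** The upper bounds in the first two rows are Theorem 4.2.

Lemma 3.1 and Proposition 3.3 give $b_P=\Omega((k+1)m/(n\log m))$, since $k+1\le n$. For $k\ge3$, Theorem 3.2 gives $b_M=\Omega(\min\{k,\sqrt n/\log^{1/4}n\})$. For $k\le2$ at least one ligand bit is needed, because a pocket of Appendix A.3 with $\xi_1\ne\xi_2$ is shattered by $M_1$ and $M_2$. Since $m\ge n$, the pocket bound dominates the total.

For the last row, the ligand lower bound follows from Proposition 3.4. The pocket lower bound follows from Proposition 3.3 for rigid ligands, where the two scores coincide.

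The estimates in Appendix B.1 hold at all poses simultaneously, so the pocket code also works for $\mathrm{Vina}^{\rm sep}$. For the ligand code, divide the torsion circle into $O(n/\varepsilon)$ arcs, so that turning within an arc changes the energy by at most $\varepsilon n$. Record which arcs contain a separated pose, and let the decoder minimize over these arcs. After rescaling $\varepsilon$, Appendix B.2 applies unchanged. ∎

**Proof of Corollary 5.2.** Suppose that $N$ pockets are shattered with margin $\gamma$. Apply Lemma 4.1(1) with $\varepsilon=\gamma/3$ and $\delta=1/(2N)$. By a union bound, each $M_\xi$ has a code that is accurate for all $N$ pockets. That code determines $\xi$, so $N=O((k+1)\log^2(mN))$. Since $k<m$, this implies $N=O((k+1)\log^2m)$.

The panels used for the ligand lower bound in the first row of Table 1 give the matching lower bound. ∎
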